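\documentclass[runningheads,a4paper]{llncs}
\usepackage{amssymb,amsmath}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\E{{\mathbb E}}
\def\U{{\mathcal U}}
\def\X{{\mathcal X}}
\def\bx{{\boldsymbol x}}
\def\bz{{\boldsymbol z}}
\def\be{{\boldsymbol e}}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title{Altering the Kohlberg Criterion: The Axioms for the Prenucleolus Need at Least Logarithmically Many Spare Players}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Altering the Kohlberg Criterion}
\institute{}
\maketitle

\begin{abstract}
By Sobolev's theorem, the prenucleolus is the only single-valued solution that is covariant, anonymous and consistent, provided that there are infinitely many potential players. The proof determines the payoffs of a game by adding players to it. We show that no bounded number of additional players suffices. For every sufficiently large $n$, on a universe of $n+\lfloor 10^{-9}\log_2 n\rfloor$ players, there is a continuous, piecewise linear solution that satisfies all the axioms and misses the non-empty core of some $n$-player game. The solution is defined by the Kohlberg criterion, with an altered notion of balancedness. We obtain this notion by treating a family of nearly singular matrices as singular. The existence of the family is proved by the probabilistic method.
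\end{abstract}

\section{Introduction}

Suppose that several partners divide a joint profit by an agreed rule, and that some of them take their shares and leave. The others should have no reason to revise their own shares when they apply the same rule to what is left. This requirement, called consistency, is the main axiomatic argument for the prenucleolus. The argument refers to people who take no part in the game at hand, and we ask how many such people it needs.

Formally, let $\U$ be a universe of potential players. A \emph{game} $(N,v)$ consists of a finite non-empty set $N\subseteq\U$ and a function $v:2^N\to\R$ with $v(\emptyset)=0$. A payoff vector $\bx\in\R^N$ is \emph{efficient} if $\bx(N)=v(N)$, where $\bx(S)=\sum_{i\in S}x_i$. The \emph{excess} of a coalition $S$ is $d(S,\bx)=v(S)-\bx(S)$. The \emph{core} consists of the efficient vectors with no positive excess. The \emph{prenucleolus} is the efficient vector that lexicographically minimizes the excesses, listed in non-increasing order. When the core is non-empty, the prenucleolus lies in it and equals the nucleolus of Schmeidler~\cite{Sch}.

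Kohlberg~\cite{Koh} characterized the nucleolus by the balancedness of certain collections of coalitions. Sobolev~\cite{Sob} used this criterion to axiomatize the prenucleolus when $\U$ is infinite. Orshan~\cite{Ors} weakened anonymity to equal treatment, and Orshan and Sudh\"olter~\cite{OS} gave a version for set-valued solutions, again for infinite $\U$. Examples due to Sudh\"olter show that Sobolev's theorem fails for finite universes of at least four players (see \cite[Section~6.3]{PS}). As far as we know, the published examples change the prenucleolus only on games that involve the whole universe. They leave open whether a fixed number of spare players would restore the theorem.

Our starting point is the simplified Kohlberg criterion of Nguyen~\cite{Ngu}, developed further by Benedek, Fliege and Nguyen~\cite{BFN}. It discards every coalition in the linear span of those already examined. This suggests changing which coalitions count as spanned, while keeping enough linear algebra for the criterion to select exactly one payoff vector. The difficulty is that anonymity and consistency propagate each change to other collections of coalitions, and this propagation has to be contained.

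Our contributions are as follows.
\begin{itemize}
\item We prove that $\Omega(\log n)$ spare players are necessary for Sobolev's axioms to determine the solution of all $n$-player games, even if continuity is also required. With fewer spare players, the axioms do not even force the solution into a non-empty core (Theorem~\ref{thm:main}).
\item We find a family of nearly singular $\pm1$ matrices that is closed under the relevant row exchanges (Sections~\ref{sec:matrix} and~\ref{sec:confine}). Declaring its members singular gives an oriented matroid (Section~\ref{sec:chirotope}).
\item We show that the Kohlberg criterion for this oriented matroid defines a solution with all the required properties (Section~\ref{sec:solution}).
\end{itemize}

\section{The Kohlberg criterion and the axioms for the prenucleolus}

Let $E_N$ be the set of non-empty proper subsets of $N$, and let $\be(S)$ be the incidence vector of $S$.

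\begin{definition}
A collection $Q\subseteq E_N$ is balanced if $\be(N)=\sum_{S\in Q}\omega_S\be(S)$ for some positive weights $\omega_S$.
\end{definition}

\begin{theorem}[Kohlberg~\cite{Koh}, Sobolev~\cite{Sob}]\label{thm:K}
An efficient vector $\bx$ is the prenucleolus if and only if every non-empty collection $\{S\in E_N:d(S,\bx)\ge t\}$, $t\in\R$, is balanced.
\end{theorem}

\begin{definition}
A solution $\sigma$ on $\U$ assigns an efficient vector $\sigma(N,v)$ to every game with $N\subseteq\U$. It is
\begin{itemize}
\item covariant if $\sigma(N,\lambda v+\bz)=\lambda\sigma(N,v)+\bz$ for all $\lambda>0$ and $\bz\in\R^N$;
\item anonymous if it commutes with every renaming of the players within $\U$;
\item consistent if $\bx=\sigma(N,v)$ and $\emptyset\ne N'\subseteq N$ imply $\sigma(N',v')=\bx|_{N'}$. Here $v'$ is the Davis--Maschler reduced game: $v'(N')=\bx(N')$, and
\[v'(S)=\max_{S'\subseteq N\setminus N'}\{v(S\cup S')-\bx(S')\}\qquad(S\in E_{N'}).\]
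\end{itemize}
\end{definition}

\begin{theorem}[Sobolev~\cite{Sob}]
If $\U$ is infinite, the prenucleolus is the only covariant, anonymous and consistent solution on $\U$.
\end{theorem}

The following example illustrates the known obstruction for finite universes.

\begin{example}
Let $\U=N=\{1,2,3,4\}$. Let $v$ be $0$ on $N$ and on the four pairs that meet both $\{1,2\}$ and $\{3,4\}$. Let $v(\{1,2\})=-3$, and let $v$ be $-1$ on the rest of $E_N$. The prenucleolus is $\mathbf 0$. At $\bx=(1,1,-1,-1)/4$ the four pairs still have the largest excess. Their proper traces on any two or three players form a balanced collection of full rank, so $\bx$ passes the Kohlberg test in every proper reduced game. We may therefore select $\bx$ in this game, and the corresponding vectors in its covariant and renamed copies, without violating an axiom. This works because $v$ is not a reduced game of any larger game.
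\end{example}

The Kohlberg test depends only on the signs of linear dependencies. We recall the language that describes these signs~\cite{OM}. A \emph{chirotope} of rank $r$ on a finite set $E$ is a non-zero alternating map $\chi:E^r\to\{0,\pm1\}$ such that, for all $y_0,\dots,y_r,z_2,\dots,z_r\in E$, the numbers
\begin{equation}\label{eq:GP}
(-1)^i\chi(y_i,z_2,\dots,z_r)\,\chi(y_0,\dots,\widehat{y_i},\dots,y_r),\qquad 0\le i\le r,
\end{equation}
are all zero or include both signs. The signs of the determinants of a spanning family of real vectors form a chirotope. Fixing some arguments of a chirotope and restricting $E$ gives a chirotope or the zero map.

The \emph{cocircuits} are the non-zero maps $\pm\chi(\cdot,z_2,\dots,z_r)$. A map $V:E\to\{0,\pm1\}$ is a \emph{dependency} (a ``vector'' in~\cite{OM}) if, for every cocircuit $D$, the products $V(e)D(e)$ are all zero or include both signs. We call a non-empty $Q\subseteq E$ \emph{$\chi$-balanced} if its indicator is a dependency. For the real vectors $\be(S)$ modulo $\be(N)$, this is ordinary balancedness.

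\begin{lemma}[see \cite{OM}, Sections 3.4, 3.5, 4.3 and 7.7]\label{lem:OM}
Let $\chi$ be a chirotope of rank $r$ on $E$.
\begin{itemize}
\item[(a)] For every $W:E\to\{0,\pm1\}$, either some cocircuit $D$ has $D(e)\in\{0,W(e)\}$ for all $e$, or some dependency equals $W$ on the support of $W$.
\item[(b)] Suppose that $\chi$ arises from the chirotope of a family of real vectors by changing some values to zero. Then every dependency of $\chi$ agrees, on its own support, with the signs of a real linear dependency.
\item[(c)] If $E$ is $\chi$-balanced, then the chains of $\chi$-balanced proper subsets of $E$ form a simplicial complex homeomorphic to a sphere of dimension $|E|-r-2$.
\item[(d)] If $\chi$ vanishes on $r$ distinct elements, then these contain the support of a non-zero dependency.
\end{itemize}
\end{lemma}

\section{The altered Kohlberg criterion}

This section proves our main result.

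\begin{theorem}\label{thm:main}
Let $n$ be sufficiently large, and let $n\le|\U|\le n+10^{-9}\log_2n$. There is a covariant, anonymous and consistent solution $\sigma$ on $\U$, continuous and piecewise linear in $v$, and an $n$-player game with a non-empty core to which $\sigma$ assigns a vector outside the core. In particular, $\sigma$ differs on this game from the prenucleolus and from the nucleolus.
\end{theorem}

A solution can be restricted to a smaller universe, so we assume that $|\U|=m$, where
\begin{gather*}
m=n+\lfloor10^{-9}\log_2n\rfloor,\quad M=n-10,\quad c=m-M,\quad k=\lfloor n/10^4\rfloor,\\
s=2\lfloor n^{1/1000}\rfloor,\quad \Lambda=2^{n^{1/10}},\quad H=n^k,\quad \gamma=H^{-10},\quad \delta=n^{-n/20}.
\end{gather*}
All estimates are for large $n$. Norms are Euclidean or operator norms unless marked otherwise. A \emph{sign} vector or matrix has entries $\pm1$, and a \emph{line} of a matrix is a row or a column. A rational vector has \emph{height} at most $h$ if it can be written over a common denominator using integers of absolute value at most $h$. We often use that a determinant of order $O(s^{16})$ with bounded entries is at most $\Lambda^{o(1)}$.

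\subsection{Choosing a nearly singular matrix}\label{sec:matrix}

Sign matrices with inverses of size $n^{\Omega(n)}$ were constructed by Alon and Vu~\cite{AV}. We need a matrix with an inverse of this size that otherwise behaves like a random one.

Call $t\in\mathbb Q^M$ \emph{simple} if it is a linear combination of $c+1$ vectors from $\{0,\pm1,\pm2\}^M$ and $s^7$ standard basis vectors, with a coefficient vector of height at most $\Lambda$. There are at most $6^{(c+1)n}\le s^{k/5}$ simple vectors.

\begin{proposition}\label{prop:X}
There is a non-singular $M\times M$ matrix
\begin{equation}\label{eq:X}
X=\begin{pmatrix}Z_1&0&0\\ A&T&0\\ R&B&Z_2\end{pmatrix}
\end{equation}
whose six named blocks are sign matrices, with $Z_1$ of size $(k-1)\times k$ and $Z_2$ of size $k\times(k-1)$, that has the following properties.
\begin{itemize}
\item[(P1)] $X^{-1}=uw^{\top}/F+\Gamma$, where $0<F\le\delta$ and $\|u\|,\|w\|,\|\Gamma\|\le n^{10}$. Both $u$ and $w$ keep norm at least $1/2$ when any $s^{16}$ coordinates are deleted.
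\item[(P2)] Every simple $t$ lies in the span of $3s$ rows of $X$ or satisfies $|t\cdot u|\ge\gamma$. The same holds for columns and $w$.
\item[(P3)] Choose $\alpha\le s^{16}$ columns and a subspace $V\subseteq\R^{\alpha+c}\times\R^\alpha$ spanned by sign vectors. Let $\Sigma$ be the projection to $\R^\alpha$ of the set of sign vectors in $V$. If all but at most $s^{16}$ of the last $k$ rows of $X$, restricted to the chosen columns, lie in $\Sigma$, then $|\Sigma|>2^{\alpha-1}$. The same holds for $\alpha$ chosen rows and the first $k$ columns.
\item[(P4)] Let $s\le\rho\le s^8$. If a sign matrix differs from a submatrix of $X$ by a matrix of rank at most $\rho$, then $60\rho^2$ lines cover all positions where the two differ and $X$ is non-zero.
\end{itemize}
\end{proposition}

The proof is in Appendix~A. We fix such an $X$. Its shape and properties are preserved by reflection in the anti-diagonal, so every argument below has a transposed version.

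\subsection{Confining the matrices that imitate $X$}\label{sec:confine}

\begin{definition}
Let $Y$ be a non-singular $m\times m$ sign matrix. A match for $Y$ is a way of permuting and negating its rows and columns, together with sets $I,J\subseteq\{1,\dots,M\}$, such that afterwards
\[Y^{-1}[I,J]=X^{-1}[I,J].\]
Put $\alpha=M-|I|$, $\beta=M-|J|$ and $E=Y[J,I]-X[J,I]$. The defect of the match is $\max(\alpha,\beta)$. The match is tidy if $E$ vanishes wherever $X$ is non-zero. We let $\X$ be the family of all $Y$ that have a match of defect at most $s^3$.
\end{definition}

A row exchange can increase the defect. The main point of this section is that such losses can be repaired, so they do not accumulate.

\begin{lemma}\label{lem:tidy}
A match of defect at most $h$, where $s\le h\le s^7$, becomes a tidy match of defect at most $1000h^2$ after shrinking $I$ and $J$.
\end{lemma}
\begin{proof}
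Let $G=X^{-1}[I,J]$. The products $X[J,I]G$ and $Y[J,I]G$ differ from the identity by matrices of rank at most $\alpha$ and $\alpha+c$, respectively. Also $\rank G\ge|I|-\beta$. Hence $\rank E\le2\alpha+c+\beta\le4h$, and (P4) applies. \qed
\end{proof}

Given a match, write
\[X=\begin{pmatrix}X[J,I]&P_0\\Q_0&W_0\end{pmatrix},\qquad Y=\begin{pmatrix}X[J,I]+E&P\\Q&W\end{pmatrix}.\]
For $f$ supported on $J$, put $x=X^{-1}f$ and $y=Y^{-1}f$, and let $x',y'$ be their parts outside $I$. Then $y_I=x_I$ and
\begin{equation}\label{eq:rel}
Ex_I+Py'=P_0x',\qquad Qx_I+Wy'=0,\qquad Q_0x_I+W_0x'=0.
\end{equation}
As $f$ varies, $x$ runs over all solutions of the third equation. Let $P^*$ and $P_0^*$ be the restrictions of $P$ and $P_0$ to the indices in $J$ that belong to the last $k$ rows of $X$. For a tidy match, $E$ vanishes on these rows and on the first $k$ columns.

\begin{lemma}\label{lem:rank}
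For a tidy match of defect at most $s^{16}$, the following statements and their transposed versions hold.
\begin{itemize}
\item[(a)] The columns of $P_0^*$ are independent, and those of $P_0$ lie in the column space of $(E\ P)$. In particular $\rank P^*\ge\alpha$.
\item[(b)] $\rank(E\ P)\le\alpha+c$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) If the rows of $P_0^*$ spanned a proper subspace $V_0$, then $\R^{\alpha+c}\times V_0$ would contradict (P3). In the same way, the rows of $Q_0$ are independent. Thus $x'$ takes every value in \eqref{eq:rel}, and the first equation gives the rest.

(b) The solutions with $x'=0$ give a subspace of dimension $|I|-\beta$ in the kernel of $\left(\begin{smallmatrix}E&P\\Q&W\end{smallmatrix}\right)$. This matrix therefore has rank at most $\alpha+\beta+c$. On the indices in $I$ that belong to the first $k$ columns, $E$ vanishes and $Q$ has rank at least $\beta$, by the transposed version of (a). So the rank is also at least $\beta+\rank(E\ P)$. \qed
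\end{proof}

\begin{lemma}\label{lem:repair}
If $Y$ has a match of defect at most $s^7$, then $Y\in\X$.
\end{lemma}
\begin{proof}
Consider any tidy match of defect at most $s^{16}$. We first show that $I$ can be enlarged, with $J$ unchanged, so that the new match has $\alpha\le s$ and $\rank E\le s$.

By Lemma~\ref{lem:rank}, the row space $V$ of $(P^*\ P_0^*)$ has dimension $p=\rank P^*\le\alpha+c$. Choose $p$ independent columns of $P^*$ and use them as coordinates $z_1,\dots,z_p$ on $V$. Every other column is then a linear form in $z$. By (P3), the sign vectors of $V$ occupy a fraction at least $1/K$ of $\{\pm1\}^p$, where $K=2^{c+1}$. All the forms take values $\pm1$ on this set. A form with $q$ non-zero coefficients does so on a fraction at most $2/\sqrt q$ of the cube, by the Erd\H{o}s--Littlewood--Offord inequality \cite[Chapter~7]{TVbook}. Hence each form involves at most $4K^2$ coordinates.

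We now mark some coordinates. First mark those involved in the at most $c$ unchosen columns of $P^*$. Then, while some form has an unmarked part that is neither $0$ nor $\pm z_i$ for a single $i$, mark all its coordinates. Given the values of the previously marked coordinates, such a form equals $\pm1$ with probability at most $3/4$. Indeed, two unmarked coordinates produce at least three distinct values, and a single one produces two distinct values whose difference is not $\pm2$. So there are at most $\log_{4/3}K$ steps, and the number $\mu$ of marked coordinates is at most $16(c+1)K^2\le s/2$.

The $\alpha$ forms that belong to $P_0^*$ are independent, so together they involve at least $\alpha-\mu$ unmarked coordinates. Each involves at most one. Thus at least $\alpha-2\mu$ unmarked coordinates occur in exactly one of these forms. Let $z_i$ be such a coordinate, occurring in column $j$. Expand both sides of $P^*y'=P_0^*x'$ in the chosen columns. The coefficients of column $i$ give $y'_i=\pm x'_j$, with a sign that does not depend on $f$. The corresponding rows of $Y^{-1}$ and $X^{-1}$ therefore agree on $J$ up to sign. After permuting and negating columns of $Y$ outside $I$, we can add all these $j$ to $I$. This leaves at most $2\mu\le s$ indices outside $I$.

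Every column of the new matrix $E$ lies in the column space of the old $(E\ P)$. Its restriction to the starred rows lies in the span of the $\mu$ marked columns. By Lemma~\ref{lem:rank}, restriction to these rows has a kernel of dimension at most $c$ on that column space. So the new $E$ has rank at most $c+\mu\le s$, as claimed.

To prove the lemma, use Lemma~\ref{lem:tidy} to obtain a tidy match of defect at most $s^{15}$, and enlarge $I$ as above. By (P4), deleting $60s^2$ lines makes the match tidy again, now with $\alpha\le61s^2$ and $\beta\le s^{16}$. The transposed argument then enlarges $J$ until $\beta\le s$. \qed
\end{proof}

The next lemma contains all that we need about $\X$. Put $g=\gamma^2$.

\begin{lemma}\label{lem:family}
Let $Y\in\X$. Let $\eta$ be its least singular value, with unit right and left singular vectors $u_Y$ and $w_Y$.
\begin{itemize}
\item[(a)] $Y^{-1}=u_Yw_Y^{\top}/\eta+\Gamma_Y$, where $\eta\le g^{10}$ and $\|\Gamma_Y\|\le1/g$.
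\item[(b)] $|\det Y'/\det Y|\le1/g$ for all $Y'\in\X$.
\item[(c)] Let $Y'$ arise from $Y$ by replacing row $i$ with a sign vector $t$. If $|t\cdot u_Y|<g$ or $|(w_Y)_i|<g$, then $Y'$ is singular or belongs to $\X$.
\end{itemize}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:tidy}, $Y$ has a tidy match of defect at most $s^7/2$.

(a) The columns of $Y$ outside $I$ contain a non-singular submatrix of order $\alpha+c$. Using it, solve $YY^{-1}=\mathrm{Id}$ for the rows of $Y^{-1}$ outside $I$. Treat the columns outside $J$ in the same way. This gives
\[Y^{-1}=L_1X^{-1}[I,J]L_2+L_3,\qquad \|L_1\|,\|L_2\|,\|L_3\|\le\Lambda.\]
By (P1), $Y^{-1}$ is within $\Lambda^3$ of a matrix of rank one, so $\|\Gamma_Y\|\le\Lambda^3$. Also $1/\eta\le2\Lambda^3/F$ and $1/\eta\ge\|X^{-1}[I,J]\|\ge1/(5F)$. Finally, $5\delta\le g^{10}$.

(b) The common block of the two inverses has a non-zero minor of order at least $M-\alpha-\beta$. By Jacobi's identity, this minor equals both $\pm\Delta/\det X$ and $\pm\Delta'/\det Y$, where $\Delta,\Delta'$ are minors of $X,Y$ of order $O(s^7)$. These are non-zero integers of absolute value at most $\Lambda$. Hence $1/\Lambda\le|\det Y/\det X|\le\Lambda$ for every member of $\X$.

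(c) We claim that for each $t\in\{0,\pm1\}^m$ there is a simple $\tilde t$ with $t\cdot y=\tilde t\cdot x$ for all $f$ supported on $J$. Solve the first two equations of \eqref{eq:rel} for $y'$, using $\alpha+c$ of their rows. This writes $t\cdot y$ as the sum of $t_I\cdot x_I$, a combination of $\alpha+c$ rows of $\binom EQ$ applied to $x_I$, and a linear form in $x'$. By the transposed Lemma~\ref{lem:rank}, the rows of $Q_0$ and at most $c$ rows of $\binom EQ$ form a basis of the row space of $\binom EQ$. Expand in this basis and substitute $Q_0x_I=-W_0x'$. The coefficients come from two applications of Cramer's rule in order $O(s^7)$, so their height is at most $\Lambda$. This proves the claim.

Thus $t^{\top}Y^{-1}$ and $\tilde t^{\top}X^{-1}$ agree on $J$. If they have more than $3s$ non-zero entries there, then $|\tilde t\cdot u|\ge\gamma$ by (P2). Then (P1) gives $\|t^{\top}Y^{-1}\|\ge\gamma/(3F)$, and the bounds in (a) give $|t\cdot u_Y|\ge\gamma/(8\Lambda^3)\ge g$. By the transposed argument, if $Y^{-1}e_i$ has more than $3s$ non-zero entries in $I$, then $|(w_Y)_i|\ge g$. Here $e_i$ is the $i$th standard basis vector.

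If $Y'$ is non-singular, then
\[Y'^{-1}=Y^{-1}-\frac{Y^{-1}e_i\,(t^{\top}Y^{-1}-e_i^{\top})}{t^{\top}Y^{-1}e_i}.\]
Under either hypothesis of (c), the two inverses therefore differ in at most $3s+1$ lines of $I\times J$. Lemma~\ref{lem:repair} gives $Y'\in\X$. \qed
\end{proof}

\subsection{Declaring these matrices singular}\label{sec:chirotope}

Fix $Y\in\X$. Call a sign vector $t$ \emph{null} for $Y$ if $|t\cdot u_Y|<g$. All rows of $Y$ are null. Call row $i$ \emph{light} if $|(w_Y)_i|<g$, and \emph{heavy} otherwise. Replacing row $i$ by $t$ multiplies the determinant by
\begin{equation}\label{eq:ratio}
t^{\top}Y^{-1}e_i=(t\cdot u_Y)(w_Y)_i/\eta+t^{\top}\Gamma_Ye_i,
\end{equation}
where the last term has absolute value at most $m/g$. If $t$ is not null and row $i$ is heavy, this factor exceeds $1/g$ in absolute value. Otherwise it is at most $1/g$, by Lemma~\ref{lem:family}. We record three consequences.
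\begin{itemize}
\item[(F1)] A row exchange that preserves the determinant preserves membership in $\X$.
\item[(F2)] Null vectors satisfy $|t\cdot u_Y|\le g^8$, and light rows satisfy $|(w_Y)_i|\le g^8$. To see this, use \eqref{eq:ratio} with the largest entry of $w_Y$, or with a $t$ that has $|t\cdot u_Y|\ge1$.
\item[(F3)] A unit vector $a$ with $\|Ya\|\le\zeta$ is within $2\zeta/g$ of $\pm u_Y$, because $a=Y^{-1}(Ya)$. The same holds for $\|a^{\top}Y\|$ and $w_Y$.
\end{itemize}

\begin{lemma}\label{lem:many}
Let $Y\in\X$, and let $Y'$ be a non-singular $m\times m$ sign matrix. If (a) $Y'$ contains all heavy rows of $Y$, or (b) all rows of $Y'$ are null for $Y$, then $Y'\in\X$.
\end{lemma}
\begin{proof}
Pass from $Y$ to $Y'$ by basis exchanges that keep their common rows. Suppose that the current matrix $Y''$ is in $\X$. In case (a), let $a$ be the normalized restriction of $w_Y$ to the heavy rows. Then $\|a^{\top}Y''\|\le g^7$ by (F2), so by (F3) all other rows of $Y''$ are light. In case (b), $\|Y''u_Y\|\le g^7$, so every vector that is null for $Y$ is null for $Y''$. In both cases the next exchange stays in $\X$, by Lemma~\ref{lem:family}(c). \qed
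\end{proof}

\begin{theorem}\label{thm:chi}
For an $m\times m$ sign matrix $Y$, let $\chi(Y)=0$ if $Y\in\X$, and let $\chi(Y)$ be the sign of $\det Y$ otherwise. As a function of the rows, $\chi$ is a chirotope on $\{\pm1\}^m$.
\end{theorem}
\begin{proof}
The map is alternating. It is non-zero because well-conditioned matrices are not in $\X$.

Consider the terms \eqref{eq:GP}, and suppose that term $j$ is non-zero. Let $Y_i$ have the rows $y_0,\dots,\widehat{y_i},\dots,y_m$, and let $Y^i$ have the rows $y_i,z_2,\dots,z_m$. Let $\kappa$ be a unit vector with $\sum_i\kappa_iy_i=0$, and let $a$ be a unit normal to $z_2,\dots,z_m$. Both are unique up to sign. The products $(-1)^i\det Y^i\det Y_i$ are proportional to the numbers $\tau_i=\kappa_i(a\cdot y_i)$, which sum to zero. Call $i$ \emph{deleted} if $Y_i\in\X$ or $Y^i\in\X$.

We show that for each deleted $i$ we have $|\tau_i|\le g^6$, and that some $l$ has $|\tau_l|\ge g^4/2$. This suffices: $l$ is then not deleted, and the deleted terms are too small to cancel $\tau_l$, so both signs remain.

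\emph{Case 1: $Y_i\in\X$.} Since $\chi(Y_j)\ne0$, the vector $y_i$ is not null for $Y_i$, and $y_j$ is a heavy row of $Y_i$. By \eqref{eq:ratio}, $\kappa$ is within $g^7$ of $\pm w_{Y_i}$, extended by a zero in position $i$. Hence $|\tau_i|\le g^6$, and $|\kappa_l|\ge g/2$ for each heavy row $y_l$. It remains to find a heavy row with $|a\cdot y_l|>g^3$.

Suppose that there is none. Since $a\cdot y_j\ne0$, the heavy rows extend to a basis $Y'$ by some of $z_2,\dots,z_m$. Lemma~\ref{lem:many}(a) gives $Y'\in\X$. We have $\|Y'a\|\le\sqrt m\,g^3$, so by (F3) the vectors $y_j,z_2,\dots,z_m$ are all null for $Y'$. Lemma~\ref{lem:many}(b) now gives $Y^j\in\X$, a contradiction.

\emph{Case 2: $Y^i\in\X$.} Since $\chi(Y^j)\ne0$, the first row of $Y^i$ is heavy and $y_j$ is not null for $Y^i$. The vector $a$ is parallel to the first column of $(Y^i)^{-1}$, whose norm is at least $g^{-8}$. Hence $|\tau_i|\le|a\cdot y_i|=\|Y^ia\|\le g^8$. By (F3), $|a\cdot y_l|\ge g/2$ for each $y_l$ that is not null for $Y^i$. It remains to find such a $y_l$ with $|\kappa_l|>g^3$.

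Suppose that there is none. The null vectors among $y_0,\dots,y_m$ are independent, because $\kappa_j\ne0$. Extend them to a basis $Y'$ by rows of $Y^i$. Lemma~\ref{lem:many}(b) gives $Y'\in\X$. The sum of $\kappa_ly_l$ over the null vectors has norm at most $m^2g^3$, and these $\kappa_l$ form a vector of norm at least $1/2$. By (F3), every heavy row of $Y'$ is one of these null vectors. Lemma~\ref{lem:many}(a) now gives $Y_j\in\X$, a contradiction. \qed
\end{proof}

\subsection{Building the solution}\label{sec:solution}

For $S\subseteq\U$, let $\bar\be(S)=2\be(S)-\be(\U)$. For $N\subseteq\U$ with $|N|\ge2$, define $\chi_N(S_1,\dots,S_{|N|-1})$ as the value of $\chi$ on the rows
\begin{equation}\label{eq:rows}
\bar\be(S_1),\dots,\bar\be(S_{|N|-1}),\quad\bar\be(\emptyset),\quad\bar\be(\{j\})\ \ (j\in\U\setminus N),
\end{equation}
where the last rows are taken in a fixed order. The determinant of these rows is a fixed non-zero multiple of the determinant of the vectors $\be(S_i\cap N)$ modulo $\be(N)$. By (F1), $\chi_N$ also depends only on the traces $S_i\cap N$. Distinct singletons of $N$ give a matrix whose inverse has entries of absolute value at most $m$, so $\chi_N\ne0$.

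Thus $\chi_N$ is a chirotope on $E_N$ to which Lemma~\ref{lem:OM}(b) applies. Since $\X$ is closed under negating a row, every cocircuit satisfies $D(N\setminus S)=-D(S)$. In particular, $E_N$ is $\chi_N$-balanced.

We now use $\chi_N$-balancedness in Theorem~\ref{thm:K}. The set $\mathcal F$ in the next proof is, up to sign convention, the positive Bergman fan of Ardila, Klivans and Williams~\cite{AKW}. The cocircuit argument is a property of weak maps of the kind studied by Anderson~\cite{And}.

\begin{lemma}\label{lem:sol}
Every game $(N,v)$ with $|N|\ge2$ has exactly one efficient vector $\bx$ for which all non-empty collections $\{S\in E_N:d(S,\bx)\ge t\}$ are $\chi_N$-balanced. This vector is continuous and piecewise linear in $v$.
\end{lemma}
\begin{proof}
Let $\mathcal F$ be the set of functions $f:E_N\to\R$ whose non-empty upper level sets are $\chi_N$-balanced. Equivalently,
\begin{equation}\label{eq:max}
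\max_{S:\,D(S)=1}f(S)=\max_{S:\,D(S)=-1}f(S)\qquad\text{for every cocircuit }D.
\end{equation}
Let $L$ be the space of functions $S\mapsto\bz(S)$ with $\bz(N)=0$. The excess functions of the efficient vectors form a coset of $L$. We show that the projection $\mathcal F\to\R^{E_N}/L$ is a bijection.

Let $\bz\ne0$ and $\bz(N)=0$. Apply Lemma~\ref{lem:OM}(a) to the signs of the numbers $\bz(S)$. In the second alternative, Lemma~\ref{lem:OM}(b) would give a real dependency $\omega$ with $\sum_S\omega_S\bz(S)>0$, which is impossible. So some cocircuit $D$ satisfies $D(S)\bz(S)>0$ throughout its support. Adding $\bz$ to $f$ raises the left side of \eqref{eq:max} and lowers the right side. Hence the projection is injective.

Each $f\in\mathcal F$ is, in a unique way, a constant plus a positive combination of the indicators of a chain of $\chi_N$-balanced proper subsets. By Lemma~\ref{lem:OM}(c), $\mathcal F$ is therefore homeomorphic to a Euclidean space of dimension $|E_N|-|N|+1=\dim(\R^{E_N}/L)$. The image of the projection is open, by invariance of domain. It is also closed, being a finite union of polyhedral cones. So the projection is a homeomorphism onto $\R^{E_N}/L$, and its inverse is linear on each of these cones. \qed
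\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Let $\sigma(N,v)$ be the vector in Lemma~\ref{lem:sol}, or the unique efficient vector if $|N|=1$. Covariance is immediate. Anonymity holds because $\X$ is closed under permutations of rows and columns.

For consistency, let $N'\subseteq N$ with $|N'|\ge2$, and let $D'$ be a cocircuit of $\chi_{N'}$. Append the singletons of $N\setminus N'$ to the arguments that define $D'$. This shows that $S\mapsto D'(S\cap N')$, read as $0$ when the trace is $\emptyset$ or $N'$, is a cocircuit of $\chi_N$. The excess of $S'\in E_{N'}$ in the reduced game is the largest excess of a coalition with trace $S'$. So \eqref{eq:max} passes to the reduced game.

It remains to find the game. Let $X_0$ be the $0/1$ matrix that marks the entries $+1$ of $X$. Then $X/2=X_0-\frac12\sum_{i=1}^3p_iq_i^{\top}$, where $p_i$ indicates the $i$th block row and $q_i$ indicates the columns in which that block row is non-zero. The $3\times3$ matrix with zeros on the diagonal and ones elsewhere has an inverse with $(1,2)$ entry $1/2$. Append three copies of it to $X_0$ along the diagonal. Put $p_i$ in the first column of the $i$th copy and $q_i^{\top}$ in its second row, alongside $X_0$, and fill the rest with zeros. The resulting $0/1$ matrix $X_1$ has order $n-1$ and Schur complement $X/2$. It is therefore non-singular, and its inverse has upper left block $2X^{-1}$.

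Let $N=\{1,\dots,n\}$, and read the rows of $X_1$ as coalitions $S_1,\dots,S_{n-1}\subseteq N\setminus\{n\}$. Their incidence vectors are independent modulo $\be(N)$. Let $Y$ be the matrix \eqref{eq:rows}. If $Yy=f$ and $f$ is supported on the first $n-1$ rows, then $\sum_jy_j=0$, and hence $2X_1(y_1,\dots,y_{n-1})^{\top}=(f_1,\dots,f_{n-1})^{\top}$. Thus $Y$ has a match of defect zero, and $\chi_N(S_1,\dots,S_{n-1})=0$.

By Lemma~\ref{lem:OM}(d), these coalitions support a non-zero dependency. Take its positive members and the complements of its negative members. This gives a $\chi_N$-balanced collection $Q$ that is linearly independent modulo $\be(N)$. Choose $\bz$ with $\bz(N)=0$ and $\bz(S)=1$ for all $S\in Q$. Define $v(N)=0$, $v(S)=1$ on $Q$, and $v(S)=-\sum_i|z_i|$ on the rest of $E_N$. Then $\bz$ is in the core. The upper level sets of the excesses at $\mathbf0$ are $Q$ and $E_N$, so $\sigma(N,v)=\mathbf0$, which is not in the core. \qed
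\end{proof}

\noindent\textbf{Remark}: Anonymity implies equal treatment, and a consistent single-valued solution has the reconfirmation property. The same lower bound therefore applies to the axiomatizations in~\cite{Ors} and~\cite{OS}.

\section{Conclusion}

Covariance, anonymity and consistency cannot determine the solution of all $n$-player games unless the universe contains $\Omega(\log n)$ further players. Below this size there is a competing solution that is continuous, piecewise linear and governed by a Kohlberg criterion of its own, and yet can miss a non-empty core. The result is asymptotic: we have not optimized the constant, and the matrix behind the construction is not explicit. We prove no upper bound on the number of spare players here.

\section*{Appendix A: Proof of Proposition~\ref{prop:X}}

Choose the entries of the six blocks in \eqref{eq:X} independently and uniformly. Let $r=M-2k+1$ be the order of $T$, and let $\ell=2\lfloor n^{0.95}\rfloor$. We write $C$ for absolute constants, which may change from line to line. We show that $X$ is nearly singular with probability about $\delta$, and that the other properties typically hold even on this rare event.

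\subsection*{A.1 The diagonal blocks}

Let $a$ and $b$ be unit vectors with $Z_1a=0$ and $b^{\top}Z_2=0$. Call the triple $(Z_1,T,Z_2)$ \emph{good} if the following conditions hold.
\begin{itemize}
\item[(G1)] $\|T\|\le3\sqrt n$, and all three blocks have full rank and least singular value at least $1/n$.
\item[(G2)] $|\det T|\ge(\sqrt r/2)^r$, and each $Z_i$ has a maximal minor of absolute value at least $(\sqrt k/2)^{k-1}$.
\item[(G3)] $\|a\|_\infty,\|b\|_\infty\le n^{-1/2}\log n$, and the columns of $T^{-1}$ have norm at most $n^{0.1}$.
\item[(G4)] The invariant factors of each $Z_i$ are $1,2,\dots,2$. Those of $T$ are $1,2,\dots,2,2h$ for some $h$.
\end{itemize}

Conditions (G1) and (G2) hold with probability $1-o(1)$. This follows from the standard bound on the norm and from two results on a random sign matrix of order $q$. Its least singular value is below $\epsilon/\sqrt q$ with probability at most $C\epsilon+o(1)$~\cite{RV}, and its determinant is at least $\sqrt{q!}\,e^{-o(q)}$ in absolute value with probability $1-o(1)$~\cite{TV}.

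For (G3) we use~\cite{NV}: the unit normal to $q-1$ random sign vectors in $\R^q$ has largest entry $O(\sqrt{\log q/q})$ with probability $1-o(1)$, and $\sqrt q$ times a fixed entry is, up to sign, asymptotically standard normal. This gives the bounds on $a$ and $b$. Now append a random sign row $\epsilon^{\top}$ to $T$. The vector $(\epsilon^{\top}T^{-1},-1)$ is normal to the columns, so $\|\epsilon^{\top}T^{-1}\|_\infty\le n^{0.06}$ with probability $1-o(1)$. A column of $T^{-1}$ of norm above $n^{0.1}$ would violate this with conditional probability at least $3/16$, by the Paley--Zygmund inequality. So (G3) holds with probability $1-o(1)$.

For (G4), negate lines of a random sign matrix until its first row and column are all ones. Integer row and column operations then turn it into $1\oplus2D$, where $D$ is a uniform $0/1$ matrix. By~\cite{NW}, a square $D$ has cyclic cokernel with limiting probability above $0.84$, and a $q\times(q+1)$ matrix $D$ maps onto $\Z^q$ with limiting probability above $0.43$. The three blocks are independent, so the triple is good with probability at least $1/10$.

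For a good triple, each of $a$ and $b$ has more than $4\ell$ entries of absolute value at least $1/(2\sqrt n)$, by (G3). We call these entries \emph{large}. By Hadamard's inequality, each of $a$ and $b$ is the normalization of an integer vector of norm at most $k^{k/2}\le\sqrt H$. Put
\begin{gather*}
G=R-BT^{-1}A,\qquad F=b^{\top}Ga,\\
u=(a,\,-T^{-1}Aa,\,-Z_2^+Ga),\qquad w^{\top}=(-b^{\top}GZ_1^+,\,-b^{\top}BT^{-1},\,b^{\top}),
\end{gather*}
where $+$ denotes the pseudoinverse. To solve $Xx=f$, write $x_1=Z_1^+f_1+\theta a$ and $x_2=T^{-1}(f_2-Ax_1)$. The last block row is solvable exactly when $\theta F=w\cdot f$, and then $x_3=Z_2^+(f_3-Rx_1-Bx_2)$. Hence $X$ is non-singular and (P1) holds whenever the triple is good and $0<F\le\delta$.

\begin{lemma}\label{lem:walk}
Fix a good triple. A sum of $\ell$ independent random sign vectors in $\R^r$ lies in a given coset of the row lattice of $T$ with probability at most $(C/\sqrt\ell)^r$. A sum of $s$ such vectors in $\R^k$ is orthogonal to $a$ with probability at most $(C/\sqrt s)^k$.
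\end{lemma}
\begin{proof}
The first sum equals a given $z$ with probability at most $(C/\sqrt\ell)^re^{-\|z\|^2/(4\ell)}$. Let $h_i\le\sqrt r$ be the Gram--Schmidt lengths of the rows of $T$. Summing one lattice coordinate at a time, the exponentials over a coset add up to at most
\[\prod_i(1+C\sqrt\ell/h_i)\le(C\sqrt r)^r/|\det T|\le C^r.\]
The same calculation applies to $Z_1$. By (G4), the integer vectors orthogonal to $a$ form at most $2^k$ cosets of its row lattice. \qed
\end{proof}

\subsection*{A.2 The distribution of $F$}

\begin{lemma}\label{lem:decay}
Fix a good triple and a set $I_0\subseteq\{1,\dots,k\}$. Let $\lambda\in\R^k$ satisfy $\|\lambda\|_\infty\le n^{n/10}$, and $|\lambda_i|\ge n^{0.4}$ for at least $2\ell$ indices outside $I_0$. Let $f$ be a function of $A$ and of the rows of $B$ and $R$ in $I_0$, with $|f|\le1$. Then
\[|\E f\exp(\mathrm i\lambda^{\top}Ga)|\le n^{-n/5}.\]
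\end{lemma}
\begin{proof}
For a vector $z$, put $\phi(z)=\prod_l\cos z_l$. Averaging over the rows of $R$ and $B$ outside $I_0$ bounds the expectation by
\begin{equation}\label{eq:two}
\prod_{i\notin I_0}\prod_j|\cos(\lambda_ia_j)|\ \cdot\ \E_A\prod_{i\notin I_0}|\phi(\lambda_iT^{-1}Aa)|.
\end{equation}
Take $2\ell$ indices $i$ as in the hypothesis and $2\ell$ large entries $a_j$. Call $(i,j)$ \emph{resonant} if $\lambda_ia_j$ is within $n^{-0.4}$ of $\pi\Z$. If at least $\ell^2$ of these pairs are not resonant, the first factor is at most $\exp(-\ell^2n^{-0.8}/2)\le e^{-n^{1.1}}$, and we are done.

Otherwise there are $\ell$ indices $i$ that each belong to at least $\ell$ resonant pairs. By H\"older's inequality, for one of them the second factor of \eqref{eq:two} is at most
\[\E_A\phi(\lambda_iT^{-1}Aa)^\ell=\E_U\prod_j\phi(\lambda_ia_jU^{\top}T^{-1}),\]
where $U$ is a sum of $\ell$ independent random sign vectors. A second use of H\"older's inequality bounds this by $\E_U\phi(\theta U^{\top}T^{-1})^\ell$, where $\theta=\lambda_ia_j$ for some resonant pair. Let $p$ be the integer nearest to $\theta/\pi$. Since $|\theta|\ge n^{-0.1}/2$, we have $1\le|p|\le n^{n/10}$.

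The event $\|U\|>n$ has probability at most $C^ne^{-n^2/(4\ell)}$. If $(\theta/\pi)U^{\top}T^{-1}$ is at distance at least $n^{0.05}$ from $\Z^r$, the integrand is at most $e^{-\ell n^{0.1}}$. Both bounds are below $n^{-n}$. In the remaining case, $pU$ is within $3n^{0.55}+n^{0.6}\le2n^{0.6}$ of the row lattice of $T$. There are at most $(Cn^{0.1})^r$ integer vectors of at most this norm. By (G4), multiplication by $p$ on the quotient of $\Z^r$ by the row lattice has a kernel of size at most $2^r|p|$. So by Lemma~\ref{lem:walk}, this case has probability at most $|p|(Cn^{0.1}/\sqrt\ell)^r\le n^{-n/4}$. \qed
\end{proof}

Call an event \emph{local} if it is determined by $Z_1,T,Z_2,A$ and a fixed set of at most $2\ell$ rows of $(R\ B)$.

\begin{lemma}\label{lem:F}
(a) $\Pr(\text{good},\ 0<F\le\delta)\ge\delta/n^2$.

(b) For every local event $\mathcal E$,
\[\Pr(\text{good},\ \mathcal E,\ |F|\le\delta)\le Cn\delta\Pr(\text{good},\ \mathcal E)+Cn^{-n/5}.\]
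\end{lemma}
\begin{proof}
Fix a good triple. Lemma~\ref{lem:decay} applies to $\lambda=\theta b$ whenever $|I_0|\le2\ell$ and $n/\log^2n\le|\theta|\le C/\delta$.

(b) Majorize the indicator of $[-1,1]$ by a non-negative integrable function with Fourier support in $[-1,1]$, as in Esseen's inequality. The conditional probability is at most $C\delta\int_{|\theta|\le1/\delta}|\E\,1_{\mathcal E}e^{\mathrm i\theta F}|\,d\theta$. Use the trivial bound for $|\theta|\le n$ and Lemma~\ref{lem:decay} elsewhere.

(a) Put $z^{\top}=b^{\top}BT^{-1}$. The characteristic function of $F$ is
\[\varphi(\theta)=\prod_{i,j}\cos(\theta b_ia_j)\cdot\E_B\prod_{l,j}\cos(\theta z_la_j).\]
By (G3) and Hoeffding's inequality, $\|z\|_\infty\le n^{0.2}$ except with probability at most $e^{-n^{0.1}}$. On this event, all the cosines are positive for $|\theta|\le n^{0.1}$. Hence $\varphi\ge-e^{-n^{0.1}}$ in that range, and $\varphi\ge1/2$ for $|\theta|\le1/n$. For $|\theta|\le n/\log^2n$, the first product gives $|\varphi|\le e^{-\theta^2/2}$. Together with Lemma~\ref{lem:decay}, this yields $\int_{-n}^n\varphi\ge1/(2n)$.

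Fix a function $\psi\le1_{[1/2,1]}$ of the form $\psi(y)=\int\hat\psi(\theta)e^{\mathrm i\theta y}d\theta$, where $\hat\psi$ is smooth, has compact support and satisfies $\hat\psi(0)>0$. For instance, multiply $(y-\frac12)(1-y)$ by the square of a real band-limited Schwartz function concentrated near $3/4$. Then
\[\Pr(0<F\le\delta)\ge\delta\int\hat\psi(\delta\theta)\varphi(\theta)\,d\theta\ge\frac{\delta\hat\psi(0)}{2n}-Cn^2\delta^2-Cn^{-n/5}.\]
Since the triple is good with probability at least $1/10$, (a) follows. \qed
\end{proof}

\subsection*{A.3 Two anti-concentration estimates}

\begin{lemma}\label{lem:dense}
Fix a good triple and a vector $z$ with at least $s$ entries of absolute value at least $1/H$. If $D$ is a random sign matrix of the appropriate size, then $\Pr(|z^{\top}Da-y|\le2\gamma)\le s^{-k/3}$ for every real $y$.
\end{lemma}
\begin{proof}
By the inequalities of Esseen and H\"older, the probability is at most $C\gamma\int_{|\theta|\le1/\gamma}\phi(\theta z_la)^sd\theta$ for some $l$ with $|z_l|\ge1/H$. The integrand is non-negative and has a period of at most $2\pi H^2\le1/\gamma$. Its mean over this period is the second probability in Lemma~\ref{lem:walk}. \qed
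\end{proof}

The next proof follows the swapping method of Kahn, Koml\'os and Szemer\'edi~\cite{KKS}, which builds on an argument of Hal\'asz (see \cite[Chapter~7]{TVbook}).

\begin{lemma}\label{lem:swap}
Fix $y\in\R^k$ and put $L=2^{n^{1/5}}$. With probability at least $1-s^{-k/3}$ over $Z_1$, there is no $z$ of height at most $L$, with at least $s$ non-zero entries, such that $y^{\top}=z^{\top}Z_1$.
\end{lemma}
\begin{proof}
Let $z$ range over the integer vectors with $\|z\|_\infty\le L$ and at least $s$ non-zero entries. Let $p(z)$ be the largest point probability of $z\cdot\epsilon$, for a random sign vector $\epsilon$. Allowing for the denominator, the failure probability is at most $L\sum_zp(z)^k$.

Let $\epsilon'$ have independent entries that are $0$ with probability $1-1/s$ and uniform signs otherwise. Put $p'(z)=\Pr(z\cdot\epsilon'=0)$. The characteristic function of $z\cdot\epsilon'$ is non-negative, so $0$ is its most likely value and $p'(z)\ge1/(3kL)$.

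We first show that $p(z)\le Cp'(z)/\sqrt s$. On $\R/\Z$, put $f(\theta)=\sum_l\mathrm{dist}(z_l\theta,\Z)^2$, and let $\mu(t)$ be the measure of $\{f\le t\}$. Fourier inversion gives
\[p(z)\le\int_0^\infty e^{-t}\mu(t)\,dt,\qquad p'(z)\ge e^{-Ct/s}\mu(t)\quad(t\ge0).\]
The mean of $f$ is at least $s/12$, so $\mu(s/13)<1$. Since $\sqrt f$ is subadditive, Kneser's sumset inequality on the circle gives $\mu(j^2t)\ge\min(1,j\mu(t))$ for positive integers $j$. Thus $\mu(t)\le C\sqrt{t/s}\,p'(z)$ for $t\le s/13$. The range $t>s/13$ contributes at most $Ce^{-s/26}p'(z)$ to the integral. This proves the inequality.

Let $h=\lceil n^{1/4}\rceil$. A subspace of codimension at least $h$ contains $\epsilon'$ with probability at most $(1-1/s)^h\le p'(z)/2$. Hence $k-1-h$ independent copies of $\epsilon'$ are linearly independent and orthogonal to $z$ with probability at least $(p'(z)/2)^{k-1-h}$. Each outcome has this property for at most $(3L)^h$ vectors $z$. Therefore
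\[L\sum_zp(z)^k\le L\,(C/\sqrt s)^{k-1-h}(3L)^h\le s^{-k/3}.\]
This proves the lemma. \qed
\end{proof}

\subsection*{A.4 Verifying the remaining properties}

Let $\mathcal N$ be the event that the triple is good and $0<F\le\delta$. By Lemma~\ref{lem:F}(a), it suffices to show that each of (P2)--(P4) fails on a part of $\mathcal N$ of probability $o(\delta/n^2)$. The bound on the columns of $T^{-1}$ was needed only for Lemma~\ref{lem:F}(a). All other conditions and estimates are symmetric under reflection in the anti-diagonal, so we treat one version of each property.

\medskip\noindent\emph{Property (P2).} Fix a simple $t=(t_1,t_2,t_3)$, split according to the block columns. Its height is at most $\Lambda^2$. Given $Z_2$, choose a solution $\xi$ of $\xi^{\top}Z_2=t_3^{\top}$ with the smallest possible support. By Cramer's rule, its height is at most $H$. Define
\[\zeta^{\top}=(t_2^{\top}-\xi^{\top}B)T^{-1},\qquad y^{\top}=t_1^{\top}-\xi^{\top}R-\zeta^{\top}A,\]
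\[F_t=y\cdot a=t_1\cdot a-t_2^{\top}T^{-1}Aa-\xi^{\top}Ga.\]
Since $Z_2Z_2^+=\mathrm{Id}-bb^{\top}$, we have $t\cdot u=F_t+(\xi\cdot b)F$. On $\mathcal N$, a violation of (P2) at $t$ therefore implies $|F_t|\le2\gamma$.

Suppose first that $\xi$ has more than $2\ell$ non-zero entries. By minimality, $b$ and $\xi$ remain independent after any $2\ell$ coordinates are deleted. They then have a $2\times2$ minor of absolute value at least $H^{-2}$ on the remaining coordinates. It follows that $\lambda=\theta_1b-\theta_2\xi$ has at least $2\ell$ entries of absolute value at least $n^{0.4}$ whenever $\max(|\theta_1|,|\theta_2|)>H^4$. Apply Esseen's inequality in two variables, and use Lemma~\ref{lem:decay} for these frequencies. Conditionally on the triple,
\[\Pr(|F|\le\delta,\ |F_t|\le2\gamma)\le C\delta\gamma H^8+Cn^{-n/5}\le\delta/H.\]

Suppose next that $\xi$ has at most $2\ell$ non-zero entries. Let $\mathcal E$ be the event that $|F_t|\le2\gamma$ and that the following statement fails:
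\begin{quote}
$y^{\top}=z^{\top}Z_1$ for some $z$, and each of $\xi,\zeta,z$ has fewer than $s$ non-zero entries.
\end{quote}
This statement implies $t^{\top}=(z^{\top},\zeta^{\top},\xi^{\top})X$, so on $\mathcal N$ a violation of (P2) implies $\mathcal E$. Once the triple is fixed, $\mathcal E$ depends only on $A$ and the rows of $(R\ B)$ in the support of $\xi$. The proof of Lemma~\ref{lem:F}(b), which conditions on the triple, therefore applies to it. We bound $\Pr(\text{good},\mathcal E)$ in three parts.
\begin{itemize}
\item If $\xi$ has at least $s$ non-zero entries, apply Lemma~\ref{lem:dense} with $D=R$.
\item If $\zeta$ has at least $s$ entries of absolute value at least $1/H$, apply Lemma~\ref{lem:dense} with $D=A$. Note that $\zeta$ does not depend on $A$.
\item Otherwise $\xi$ and $t_2-B^{\top}\xi$ have height $\Lambda^{O(1)}$, by Cramer's rule. The latter vector is within $n^2/H$ of the span of fewer than $s$ rows of $T$. By the formula for distance in terms of Gram determinants, this distance is zero or at least $\Lambda^{-O(1)}$, so it is zero. Thus $\zeta$ has fewer than $s$ non-zero entries, and $\zeta$ and $y$ have height $\Lambda^{O(1)}$. Now $|y\cdot a|$ is zero or at least $1/H$, so $|F_t|\le2\gamma$ forces $y^{\top}=z^{\top}Z_1$ for some $z$. By (G1) and (G4), $z$ has height $\Lambda^{O(1)}$. On $\mathcal E$ it has at least $s$ non-zero entries. Since $y$ does not depend on $Z_1$, Lemma~\ref{lem:swap} applies.
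\end{itemize}
Hence $\Pr(\text{good},\mathcal E)\le3s^{-k/3}$. Altogether, $t$ violates (P2) on a part of $\mathcal N$ of probability at most $\delta s^{-k/4}$. There are at most $s^{k/5}$ simple vectors, so the union bound suffices.

\medskip\noindent\emph{Property (P3).} There are $2^{O(s^{32})}$ choices of the columns and of $V$. Fix a choice with $|\Sigma|\le2^{\alpha-1}$, and fix $2\ell$ of the last $k$ rows. The event that all but at most $s^{16}$ of these rows lie in $\Sigma$ is local and has probability at most $2^{-\ell}$. Apply Lemma~\ref{lem:F}(b) and sum over the choices.

\medskip\noindent\emph{Property (P4).} We may assume that $\rho$ is an integer. Put $q=10\rho^2$. If (P4) fails, K\"onig's theorem gives a $q\times q$ submatrix $E'$ of the difference that lies in one of the six blocks and, after reordering, has no zero on its diagonal. Its entries are in $\{0,\pm2\}$ and its rank is at most $\rho$. The sum of its singular values is at least $2q$, and at most $\sqrt\rho$ times its Frobenius norm. So $E'$ has at least $q^2/\rho=10q\rho$ non-zero entries. Each of them determines the corresponding entry of $X$.

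A matrix of rank at most $\rho$ is determined by at most $\rho$ suitable rows and $\rho$ suitable columns. There are therefore at most $2^{5q\rho}$ choices of $E'$ and its position. Each specifies a local event of probability at most $2^{-10q\rho}$. Apply Lemma~\ref{lem:F}(b), and sum over these choices and over $\rho$.

\medskip
Thus some outcome in $\mathcal N$ satisfies (P1)--(P4), which proves Proposition~\ref{prop:X}. \qed

\end{document}
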